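# THE LIMITS OF APPROXIMATION METHODS FOR NON-MONOTONE EQUILIBRIUM PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-monotone equilibrium problems in Hilbert spaces admit a method which converges when the dual problem is solvable, and whose boundedness implies solvability. We ask whether some method converges whenever the problem itself is solvable, and whether boundedness can be made equivalent to solvability. By a method we mean any deterministic rule that examines the bifunction at one value of its first argument per step. For variational inequalities with Lipschitz operators, both answers are affirmative if the feasible set is boundedly compact, and both are negative otherwise. The negative answers persist for sums of a monotone and a pseudo-monotone bifunction whose solutions satisfy the dual inequality up to any prescribed positive nondecreasing error function. Convergence also fails for fixed point problems of completely continuous maps with any prescribed Lipschitz constant greater than one.

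**Keywords.** Analytic set; Dual equilibrium problem; Non-monotone bifunction; Strong convergence.

**2020 Mathematics Subject Classification.** 90C33, 47J25, 47H10, 03E15.

## 1. INTRODUCTION

Throughout, $H\neq\{0\}$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. Given $f:K\times K\to\mathbb R$, the equilibrium problem $EP(f,K)$ asks for a point $p\in K$ with
$$f(p,y)\ge 0,\quad \forall y\in K. \tag{1.1}$$
Its dual asks for $p\in K$ with $f(y,p)\le0$ for all $y\in K$. The two solution sets are written $S(f,K)$ and $S_D(f,K)$. We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$ on $K\times K$, and *pseudo-monotone* if $f(y,x)\le0$ whenever $f(x,y)\ge0$.

In the monotone case, an iteration can both detect and find solutions. Rockafellar [18] proved that the proximal point sequence of a maximal monotone operator, with steps bounded away from zero, is bounded if and only if the operator has a zero, and then converges weakly to one. Solodov and Svaiter [19] obtained a strongly convergent version.

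Without monotonicity, the usual hypothesis is $S_D(f,K)\ne\emptyset$; see [3, 6, 7, 20, 21], and [1] for a fixed point counterpart. It can be relaxed by an error proportional to the squared residual [5]. Djafari Rouhani and Mohebbi [8] recently gave a proximal-type algorithm which converges strongly when $S_D(f,K)\neq\emptyset$, with no weak continuity assumption. They also showed that if its sequence is well defined and bounded, then it converges to a solution. Thus one half of Rockafellar's criterion survives without monotonicity. Among the problems they have in view are sums of a monotone and a pseudo-monotone bifunction.

This raises two questions. Can some method recover the other half of the criterion? Can some method converge under the sole hypothesis $S(f,K)\ne\emptyset$? The negative results known to us do not answer them. They show that solutions may fail to exist [9, 14], that approximate solutions may be expensive [11], or that solutions may be non-computable even when a convergent iteration is available [16].

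In this paper, we answer both questions for variational inequalities with Lipschitz operators. Such methods exist exactly when $K$ is boundedly compact. On every other $K$, the following statements hold for every deterministic method in the sense of Definition 2.1.

* Its boundedness does not characterize solvability, even for sums of a monotone and a pseudo-monotone bifunction.
* Given any nondecreasing $\omega$ which is positive on $(0,\infty)$, it fails to converge, even weakly, on such a sum whose unique solution $p$ satisfies
$$f(y,p)\le\omega(\|y-p\|),\quad\forall y\in K. \tag{1.2}$$
If instead $\omega$ vanishes near $0$ and $K$ is separable, a strongly convergent method exists.
* Given any $\kappa>1$, it fails to converge weakly to a fixed point of some completely continuous $\kappa$-Lipschitz map $F:K\to K$ with relatively compact range. So weak continuity is no substitute for a dual solution.

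The first two statements have a structural cause. Along a segment of linear perturbations of one such sum, the solvable problems can form any analytic set, and the unique solution can encode any Borel function.

Several of our tools are borrowed. Coding analytic sets and Borel functions by trees is classical [13]. The closest uses we know are Kaufman's non-Borel sets of norm-attaining functionals [12] and the study of closed choice in [2]. Lower bounds on the number of limits needed by an algorithm go back, in spectral theory, to [10]. Theorem 3.6 uses a resisting oracle [15] and a chain of coordinates as in [4]. Our two positive results are exhaustive searches, based on dual cuts as in [21] and on Lipschitz exclusion as in [17]. They locate the boundary of what is possible and are not meant for computation.

Section 2 defines methods and collects auxiliary facts. Section 3 proves the results and closes with a quadratic and an affine example.

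## 2. PRELIMINARIES

We write $P_C$ for the metric projection onto a closed convex set $C$, and $r_+=\max\{r,0\}$. The set $K$ is *boundedly compact* if its closed bounded subsets are compact. The conditions used in [8] are:

$A_1$: every $f(\cdot,x)$ is upper semicontinuous;

$A_2$: every $f(x,\cdot)$ is convex and lower semicontinuous;

$A_3$: $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ on $K$, for some $c_1,c_2>0$.

A *Lipschitz problem* is one with $f(x,y)=\langle Ax,y-x\rangle$, where $A:K\to H$ is Lipschitz. Every Lipschitz problem satisfies $A_1$–$A_3$ [8, Example 3.1].

A *gauge* is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ which is positive on $(0,\infty)$. We denote by $\mathcal M_\omega(K)$ the class of sums $f=f_1+f_2$ of two Lipschitz problems such that $f_1$ is monotone, $f_2$ is pseudo-monotone, and every $p\in S(f,K)$ satisfies (1.2).

**Definition 2.1.** A *method* on $K$ is a deterministic rule which acts as follows for $k=1,2,\dots$. It selects $u_k\in K$ as a function of $f(u_1,\cdot),\dots,f(u_{k-1},\cdot)$. It is then given the whole function $f(u_k,\cdot)$, and it outputs $x_k\in H$ as a function of everything it has received.

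No continuity, measurability or bound on memory is required, and the rule may depend on $K$ and on the class of problems. Projections, proximal steps for $f(u,\cdot)$, linesearches and restarts are all allowed. Several evaluations per iteration are modelled by repeating the output. Fix a unit vector $e\in H$. The algorithm of [8] is a method if we let it output $ke$ once one of its shrinking sets is empty.

**Lemma 2.2.** *Suppose that $K$ is not boundedly compact. Let $I$ be a countably infinite set and $\varepsilon>0$. After a translation of $K$, there are bounded linear maps $U:\ell^2(I)\to H$ and $L:H\to\ell^2(I)$ such that $LU$ is the identity, $UL$ is an orthogonal projection, $\|U\|\|L\|\le1+\varepsilon$, and*
$$U\xi\in K\quad\text{whenever }\xi\ge0\text{ and }\textstyle\sum_i\xi_i\le4. \tag{2.1}$$

*Proof.* Take a bounded sequence in $K$ with no convergent subsequence. Passing to a subsequence and translating, we may assume that it has the form $\{4v_n\}$ with $v_n\rightharpoonup0\in K$ and $\|v_n\|\to\rho>0$. Given $\delta\in(0,\frac12)$, a further subsequence satisfies $|\|v_n\|^2-\rho^2|\le\delta\rho^2$ and $\sum_{m\ne n}|\langle v_m,v_n\rangle|\le\delta\rho^2$, the sum being over all pairs. Index it by $I$ and put $U\xi=\sum_i\xi_iv_i$. Then
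$$(1-2\delta)\rho^2\|\xi\|^2\le\|U\xi\|^2\le(1+2\delta)\rho^2\|\xi\|^2 .$$
Let $L$ be the orthogonal projection onto the range of $U$, followed by $U^{-1}$, and take $\delta$ small. Property (2.1) holds because $K$ is closed and convex. $\square$

**Lemma 2.3.** *If $Y$ is a closed subset of a sphere in $H$, then $\overline{\operatorname{conv}}\,Y$ meets that sphere exactly in $Y$.*

*Proof.* We may assume that it is the unit sphere. If $x\in\overline{\operatorname{conv}}\,Y$ and $\|x\|=1$, then $\sup_{y\in Y}\langle x,y\rangle\ge1$. Hence $\inf_{y\in Y}\|x-y\|=0$. $\square$

Let $\mathbb N=\{1,2,\dots\}$, $\mathcal N=\mathbb N^{\mathbb N}$ and $\mathcal C=\{0,1\}^{\mathbb N}$, with the product topologies.

**Proposition 2.4.** ([13], Sections 13, 14 and 22) *Let $X,Y$ be Polish spaces.*

(i) *The analytic subsets of $X$ are the projections of the closed subsets of $X\times\mathcal N$. Projections of closed subsets of $X\times Y$ are analytic. Some analytic subset of $\mathcal C$ is not Borel.*

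(ii) *Every Borel subset of $X$ is the image of a closed subset of $\mathcal N$ under a continuous injection.*

(iii) *A map from $X$ to $Y$ is Borel if and only if its graph is Borel.*

(iv) *Every Borel set lies in some level of the Borel hierarchy, and each level is stable under continuous preimages. No level contains all Borel subsets of $\mathcal C$.*

Let $W$ be the set of finite words over $\mathbb N$, including the empty word $\emptyset$. Write $\alpha|n$ for the first $n$ terms of a sequence $\alpha$. Let $\mathcal T=\{0,1\}^W$ be the compact space of all subsets of $W$, and put
$$[T]=\{\alpha\in\mathcal N:\ \alpha|n\in T\text{ for all }n\ge1\},\qquad T\in\mathcal T.$$
For $m=1,2$, let $\mathcal U_m$ be the set of those $T$ for which $[T]$ is a single sequence beginning with $m$. The following lemma is standard.

**Lemma 2.5.** (i) *The set $\{T:[T]\ne\emptyset\}$ is not Borel.* (ii) *No Borel subset of $\mathcal T$ contains $\mathcal U_1$ and is disjoint from $\mathcal U_2$.*

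*Proof.* For a closed set $\Gamma\subset\mathcal C\times\mathcal N$ and $z\in\mathcal C$, put
$$T_z=\{\alpha|n:\ n\ge1,\ (z',\alpha)\in\Gamma\text{ for some }z'\text{ with }z'|n=z|n\}.$$
The map $z\mapsto T_z$ is continuous. Since $\Gamma$ is closed, $[T_z]=\{\alpha:(z,\alpha)\in\Gamma\}$. Choosing $\Gamma$ with a non-Borel projection gives (i).

Suppose that a Borel set $\mathcal B$ violates (ii), and let $B\subset\mathcal C$ be any Borel set. Choose closed sets $P_1,P_2\subset\mathcal N$ and continuous bijections $\pi_1:P_1\to B$ and $\pi_2:P_2\to\mathcal C\setminus B$. Let $\Gamma$ consist of the pairs $(\pi_m(\alpha),(m,\alpha_1,\alpha_2,\dots))$ with $m=1,2$ and $\alpha\in P_m$. This set is closed, and $B=\{z:T_z\in\mathcal B\}$. So every $B$ lies in the level of $\mathcal B$, contrary to Proposition 2.4(iv). $\square$

Finally, for a countable set $J$ let $\Delta(J)=\{\xi\in\ell^2(J):\xi\ge0,\ \sum_j\xi_j\le1\}$. With $e_\sigma$ denoting the unit vectors, define
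$$\iota:\mathcal N\to\Delta(W),\qquad \iota(\alpha)=\sum_{n\ge1}2^{-n}e_{\alpha|n}.$$
If $\alpha$ and $\alpha'$ first differ at place $m$, then $\|\iota(\alpha)-\iota(\alpha')\|^2=2\sum_{n\ge m}4^{-n}$. Hence $\iota$ is a homeomorphism onto a closed set.

## 3. MAIN RESULTS

We first build problems in $\mathcal M_\omega(K)$ with prescribed solution sets. Assume that $K$ is not boundedly compact, and apply Lemma 2.2 with
$$\ell^2(I)=\mathbb R\oplus\ell^2(\mathbb N)\oplus\ell^2(W).$$
All our statements are invariant under the translation made there. Write $Lx=(\theta(x),\eta(x),\zeta(x))$ and $Qx=x-ULx$, and put
$$a=(0,(4^{-n})_n,0),\quad b_0=(0,(2^{-n})_n,0),\quad c_0=(1,0,0),\quad b=L^*b_0,\quad c=L^*c_0 .$$
With $D=\{0\}\times\Delta(\mathbb N)\times\Delta(W)$, the function
$$\varphi(x)=\tfrac12\operatorname{dist}(Lx-a,D)^2+\langle a,Lx\rangle+\tfrac12\|Qx\|^2$$
is convex. Its gradient
$$Mx=L^*\big(Lx-P_D(Lx-a)\big)+Qx \tag{3.1}$$
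is monotone and Lipschitz. The next lemma shows that the solutions of the associated problem jump in norm when it is tilted by $tb$, however small $t>0$ is.

**Lemma 3.1.** *For $s,t\in[0,1]$, let $X_{s,t}$ be the set of $x\in K$ with $\langle Mx-sc-tb,y-x\rangle\ge0$ for all $y\in K$. Then:*

(i) *$Mx=sc+tb$ on $X_{s,t}$;*

(ii) *$X_{s,0}=\{U(s,0,\zeta):\zeta\in\Delta(W)\}$;*

(iii) *if $t>0$, then $\|\eta(x)\|\ge1/\sqrt2$ on $X_{s,t}$.*

*Proof.* Put $w=sc_0+tb_0$. We first solve $Mx=L^*w$ in $H$. The map $L^*$ is injective and its range is orthogonal to that of $Q$. So the equation means that $x=U(v+w)$ with $v=P_D(v+w-a)$. The last relation says that $v$ minimizes $\langle a-w,\cdot\rangle$ over $D$. For $v=(0,\eta,\zeta)\in D$,
$$\langle a-w,v\rangle=\sum_n(4^{-n}-t2^{-n})\eta_n .$$

If $t=0$, the minimizers are the points with $\eta=0$. If $t>0$, the coefficients tend to $0$ and are eventually negative. Their minimum is therefore negative and attained. It is attained at most twice, since the coefficients are quadratic in $2^{-n}$. The minimizers are then the points for which $\eta$ is a probability vector supported on these one or two indices. Such an $\eta$ has norm at least $1/\sqrt2$, and adding the nonnegative vector $t(2^{-n})_n$ does not decrease its norm.

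In both cases $v+w\ge0$, and its coordinates add up to at most $s+(1+t)+1\le4$. By (2.1), the convex function $\varphi-\langle sc+tb,\cdot\rangle$ has global minimizers, all of which lie in $K$. They therefore coincide with its minimizers over $K$, which form $X_{s,t}$. $\square$

Fix a gauge $\omega$ and put
$$\tilde\omega(r)=\int_0^{\min\{r,1\}}\min\{1,\omega(\tau/\|L\|)\}\,d\tau .$$
This is a $1$-Lipschitz gauge with $\tilde\omega(0)=0$, $\tilde\omega\le1$ and $\tilde\omega(\|L\|r)\le\omega(r)$. For a $1$-Lipschitz function $h:\ell^2(I)\to[0,\infty)$ and $s\in[0,1]$, define
$$\beta_h(x)=(1-2\|\eta(x)\|)_+\,\tilde\omega(h(Lx)),\qquad f_{h,s}(x,y)=\langle Mx-\beta_h(x)b-sc,\ y-x\rangle. \tag{3.2}$$

**Proposition 3.2.** *The bifunction $f_{h,s}$ belongs to $\mathcal M_\omega(K)$, and*
$$S(f_{h,s},K)=\{U(s,0,\zeta):\ \zeta\in\Delta(W),\ h(s,0,\zeta)=0\}. \tag{3.3}$$

*Proof.* The function $\beta_h$ is Lipschitz with values in $[0,1]$. The operator in (3.2) is the sum of $Mx-2b-sc$ and $(2-\beta_h(x))b$. The first gives a monotone bifunction. The second gives a pseudo-monotone one, because $2-\beta_h>0$.

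A point $x$ is a solution if and only if $x\in X_{s,t}$ for $t=\beta_h(x)$. If $t>0$, Lemma 3.1(iii) gives $\beta_h(x)=0$, a contradiction. So the solutions are the zeros of $\beta_h$ in $X_{s,0}$, which is (3.3).

Let $p$ be a solution and $y\in K$. Then $Mp=sc$, $\eta(p)=0$ and $h(Lp)=0$. Since $M$ is monotone and $\|b_0\|\le1$,
$$f_{h,s}(y,p)\le\beta_h(y)\langle b,y-p\rangle\le\beta_h(y)\|\eta(y)\|\le\tilde\omega(h(Ly))\le\tilde\omega(\|L\|\|y-p\|)\le\omega(\|y-p\|).\qquad\square$$

We can now describe exactly how solvability and solutions may depend on a linear perturbation. For a bifunction $f$, write $f^s(x,y)=f(x,y)-s\langle c,y-x\rangle$, where $s\in[0,1]$.

**Theorem 3.3.** *Let $K$ be not boundedly compact, and let $\omega$ be a gauge.*

(i) *For every analytic set $E\subset[0,1]$ there is $f$, with all $f^s\in\mathcal M_\omega(K)$, such that $S(f^s,K)\ne\emptyset$ if and only if $s\in E$.*

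(ii) *There is a continuous affine function $\ell$ on $H$ with the following property. For every Borel function $g:[0,1]\to[0,1]$ there is $f$, with all $f^s\in\mathcal M_\omega(K)$, such that each $EP(f^s,K)$ has a unique solution $p(s)$, and $\ell(p(s))=g(s)$.*

*Conversely, let $K$ be separable and let $f$ satisfy $A_1$. Then $\{s:S(f^s,K)\neq\emptyset\}$ is analytic. If each $EP(f^s,K)$ has a unique solution, this solution is a Borel function of $s$.*

*Proof.* For a closed set $Z\subset[0,1]\times\{0\}\times\Delta(W)$, take $h=\min\{1,\operatorname{dist}(\cdot,Z)\}$ and $f=f_{h,0}$. By (3.3), the solutions of $EP(f^s,K)$ are the images under $U$ of the points of $Z$ with first coordinate $s$.

For (i), let $E$ be the projection of a closed set $\Gamma\subset[0,1]\times\mathcal N$, and take $Z=\{(s,0,\iota(\alpha)):(s,\alpha)\in\Gamma\}$.

For (ii), Proposition 2.4 gives a closed set $P\subset\mathcal N$ and a continuous bijection $(\pi_1,\pi_2)$ from $P$ onto the graph of $g$. Take
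$$Z=\big\{\big(\pi_1(\alpha),\,0,\,\tfrac12\pi_2(\alpha)e_\emptyset+\tfrac12\iota(\alpha)\big):\alpha\in P\big\},\qquad \ell(x)=2\zeta(x)_\emptyset .$$
Along a convergent sequence in $Z$ the vectors $\iota(\alpha)$ converge, so the corresponding $\alpha$ converge in $P$. Hence $Z$ is closed. It has exactly one point over each $s$, and $\ell(p(s))=g(s)$.

For the converse, $A_1$ implies that $\{(s,p):p\in S(f^s,K)\}$ is closed in $[0,1]\times K$. Apply Proposition 2.4(i) and (iii). $\square$

Theorem 3.3 concerns one-parameter families. To defeat arbitrary methods, we use a family in which each evaluation has only countably many possible outcomes.

**Theorem 3.4.** *Let $K$ be not boundedly compact, let $\omega$ be a gauge, and fix any method on $K$.*

(i) *There is $f\in\mathcal M_\omega(K)$ for which the equivalence "$\{x_k\}$ is bounded if and only if $S(f,K)\ne\emptyset$" is false.*

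(ii) *There is $f\in\mathcal M_\omega(K)$ with exactly one solution, to which $\{x_k\}$ does not converge weakly.*

*Proof.* For $T\in\mathcal T$ define, with $\sup\emptyset=0$,
$$m_T(\zeta)=\sup_{\sigma\in W\setminus T}|\zeta_\sigma|,\qquad h_T(\theta,\eta,\zeta)=\max\{\operatorname{dist}(\zeta,\iota(\mathcal N)),\,m_T(\zeta)\}.$$
The function $h_T$ is $1$-Lipschitz. By Proposition 3.2, the bifunction $f_T=f_{h_T,0}$ lies in $\mathcal M_\omega(K)$ and
$$S(f_T,K)=\{U(0,0,\iota(\alpha)):\alpha\in[T]\}. \tag{3.4}$$

Fix $u\in K$. The function $f_T(u,\cdot)$ depends on $T$ only through $m_T(\zeta(u))$, which is a Borel function of $T$. Since $\zeta(u)\in\ell^2(W)$, the supremum defining it is zero or attained. Thus it takes only countably many values.

We claim that, for each $k$, the space $\mathcal T$ has a countable Borel partition on whose cells the first $k$ answers received by the method are constant. This is trivial for $k=0$. On a cell of the $k$-th partition the point $u_{k+1}$ is constant. Splitting the cell according to the value of $m_T(\zeta(u_{k+1}))$ gives the next partition.

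The output $x_k(T)$ is constant on the cells of the $k$-th partition. Hence $\|x_k(T)\|$ and $\langle x_k(T),d\rangle$, for any $d\in H$, are Borel functions of $T$.

It follows that $\{T:\sup_k\|x_k(T)\|<\infty\}$ is Borel. By (3.4) and Lemma 2.5(i), it differs from $\{T:S(f_T,K)\ne\emptyset\}$. This proves (i).

Next let $d=2L^*(0,0,e_{(1)})$, where $(1)$ is the one-letter word. For $T\in\mathcal U_1\cup\mathcal U_2$ the problem has a unique solution $p$. Moreover, $\langle p,d\rangle=1$ on $\mathcal U_1$ and $\langle p,d\rangle=0$ on $\mathcal U_2$. If $x_k(T)\rightharpoonup p$ for all these $T$, the Borel set
$$\{T:\limsup_k\langle x_k(T),d\rangle>\tfrac12\}$$
would contradict Lemma 2.5(ii). This proves (ii). $\square$

**Remark 3.5.** The map $T\mapsto\{x_k(T)\}\in H^{\mathbb N}$ above is Borel, since each coordinate is Borel with countable range. So in (i), boundedness may be replaced by any Borel property of the sequence. In (ii), the weak limit may be replaced by any Borel map from $H^{\mathbb N}$ to $H$. Thus averaging or taking iterated limits does not help.

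The proof also covers randomized methods for which $\|x_k\|$ and $\langle x_k,d\rangle$ are jointly measurable in $T$ and the random seed. The probabilities of the two events used there are then Borel functions of $T$. Hence neither task can be performed with probability greater than $\frac12$ on every problem concerned.

The preceding construction exploits a failure of weak continuity. We next show that convergence cannot be guaranteed even when the operator is sequentially weakly continuous and a solution exists by Schauder's theorem. A map is *completely continuous* if it sends weakly convergent sequences to strongly convergent ones. If $F:K\to K$ and $f(x,y)=\langle x-Fx,y-x\rangle$, then $S(f,K)$ is the fixed point set of $F$, as one sees by taking $y=Fp$ in (1.1).

**Theorem 3.6.** *Let $K$ be not boundedly compact, let $\kappa>1$, and fix any method on $K$. There is a completely continuous $\kappa$-Lipschitz map $F:K\to K$ with relatively compact range such that, for $f(x,y)=\langle x-Fx,y-x\rangle$, the set $S(f,K)$ is nonempty but $\{x_k\}$ does not converge weakly to any of its points.*

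*Proof.* Choose $1<\lambda<q$ and $\varepsilon>0$ with $(1+\varepsilon)(q+\varepsilon)\le\kappa$, and put $\delta=1-\lambda/q$. In this proof, $U$ and $L$ are given by Lemma 2.2 with $I=\{0,1,2,\dots\}$. For $r>0$, let $\psi_r:\mathbb R\to[0,1]$ equal $0$ on $(-\infty,\delta r]$, equal $1$ on $[r,\infty)$, and be affine in between. Its Lipschitz constant is $q/(\lambda r)$.

*Step 1: the maps.* Consider indices $1=n_1<n_2<\cdots$, numbers $a_j>0$ and real numbers $g_j$ such that
$$a_{j+1}\le\lambda a_j,\qquad\sum_j a_j\le1,\qquad\sum_j|g_j|/a_j\le\varepsilon/q. \tag{3.5}$$
Define
$$\Phi(\xi)=P_{[0,1]}\Big(\xi_0+\sum_jg_j\psi_{a_j}(\xi_{n_j})\Big)e_0+a_1e_{n_1}+\sum_ja_{j+1}\psi_{a_j}(\xi_{n_j})e_{n_{j+1}} .$$
By (3.5),
$$|\Phi(\xi)_0-\Phi(\xi')_0|\le|\xi_0-\xi_0'|+\varepsilon\|\xi-\xi'\|,\qquad|\Phi(\xi)_{n_{j+1}}-\Phi(\xi')_{n_{j+1}}|\le q|\xi_{n_j}-\xi'_{n_j}|.$$
So $\Phi$ is $(q+\varepsilon)$-Lipschitz. It is a uniform limit of bounded continuous maps which depend on finitely many coordinates and have finite-dimensional range. Hence it is completely continuous with relatively compact range. Its values are nonnegative, with coordinate sum at most $2$. Therefore $F=U\Phi L$ maps $K$ into $K$ and has the required regularity.

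The fixed points of $F$ are the points $U\xi$ with $\Phi(\xi)=\xi$. By induction on $j$, this equation means that $\xi_{n_j}=a_j$ for all $j$, that the other coordinates with positive index vanish, and that
$$\xi_0=P_{[0,1]}(\xi_0+G),\qquad G=\sum_jg_j .$$
So a fixed point always exists. If $G>0$ it is unique and has $\xi_0=1$. If $G<0$ it is unique and has $\xi_0=0$.

*Step 2: answering the method.* We choose the data while the method runs. Suppose that $n_j,a_j,g_j$ are fixed for $j\le k$ and that the method has selected $u_k$. We choose $a_{k+1}$ and $g_{k+1}$ by the rule in Step 3. We then take $n_{k+1}>n_k$ so large that
$$(Lu_i)_{n_{k+1}}\le\delta a_{k+1},\qquad i=1,\dots,k .$$
As the same is done at all later steps, $\psi_{a_j}((Lu_k)_{n_j})=0$ for every $j>k$. Thus $F(u_k)$ is already determined, and we return the corresponding $f(u_k,\cdot)$. The resulting run is the run of the method on the final map $F$.

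*Step 3: the rule.* The indices $j$ are divided into consecutive phases $m=1,2,\dots$, the first starting at $j=1$. Let $\rho,\rho'>0$ be constants. At the first index $j_m$ of phase $m$ we have $a_{j_m}=\rho\lambda^{-m}$, and we choose $g_{j_m}$ so that
$$g_1+\dots+g_{j_m}=(-1)^m\rho'\lambda^{-2m}.$$
All other $g_j$ are zero. During phase $m$ we first set $a_{j+1}=a_j/\lambda$. We do so at least twice, and we continue until the method has produced an output $x_k$, with $k\ge j_m$, such that
$$(-1)^m\big((Lx_k)_0-\tfrac12\big)>\tfrac14 . \tag{3.6}$$
From then on we set $a_{j+1}=\lambda a_j$ until the value $\rho\lambda^{-m-1}$ is reached. That index starts phase $m+1$.

Whether or not it ends, phase $m$ contributes at most $2\rho\lambda^{1-m}/(\lambda-1)$ to $\sum a_j$, and at most $2(\rho'/\rho)\lambda^{2-m}$ to $\sum|g_j|/a_j$. So (3.5) holds if $\rho$ and $\rho'/\rho$ are chosen small enough at the outset.

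If every phase ends, then $(Lx_k)_0$ is infinitely often above $\frac34$ and infinitely often below $\frac14$. So $\{x_k\}$ has no weak limit. If phase $m$ never ends, then $G=(-1)^m\rho'\lambda^{-2m}$. The unique solution $p$ then satisfies $(-1)^m((Lp)_0-\frac12)=\frac12$, while (3.6) fails for all $k\ge j_m$. So $\{x_k\}$ does not converge weakly to $p$. $\square$

We turn to the positive results. Call $p\in K$ a *local dual solution* if $f(y,p)\le0$ for all $y\in K$ near $p$. Suppose that $A_1$ and $A_2$ hold and that $f(x,x)\ge0$ on $K$. Then such a point lies in $S(f,K)$. Indeed, for $y\in K$, $y_\tau=p+\tau(y-p)$ and small $\tau>0$,
$$0\le f(y_\tau,y_\tau)\le\tau f(y_\tau,y)+(1-\tau)f(y_\tau,p)\le\tau f(y_\tau,y),$$
and $A_1$ gives $f(p,y)\ge0$. For these solutions, Rockafellar's criterion does hold without monotonicity.

---

**Algorithm 1** Restarted Dual Cuts

**Initialization:** Take a dense sequence $\{z_j\}$ in $K$. Enumerate as $(v_i,r_i)$ all the pairs $(z_j,1/n)$ with $j,n\in\mathbb N$. Set $i=1$.

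**Step $k$:** Obtain $f(z_k,\cdot)$ and form
$$B_k^i=\{x\in K:\ \|x-v_i\|\le r_i,\ \ f(z_j,x)\le0\text{ for all }j\le k\text{ with }\|z_j-v_i\|<2r_i\}.$$
If $B_k^i\ne\emptyset$, output $x_k=P_{B_k^i}(v_i)$. Otherwise output $x_k=ke$ and increase $i$ by one.

---

**Proposition 3.7.** *Let $K$ be separable. Suppose that $f$ satisfies $A_2$, is continuous in its first argument, and has $f(x,x)\ge0$ on $K$. The sequence of Algorithm 1 is bounded if and only if a local dual solution exists. In that case it converges strongly to one.*

*Proof.* Suppose that $f(y,p)\le0$ whenever $y\in K$ and $\|y-p\|\le r$. Choose $i$ with $\|v_i-p\|\le r_i\le r/3$. Then $p\in B_k^i$ for all $k$, so the index never passes $i$. Also, if $\{x_k\}$ is bounded, the index changes only finitely often.

It remains to treat a run in which the index is eventually constant, say equal to $i$. The sets $B_k^i$ are closed, convex and decreasing. So for large $k\le l$,
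$$\|x_l-x_k\|^2\le\|x_l-v_i\|^2-\|x_k-v_i\|^2 .$$
As $\|x_k-v_i\|\le r_i$, the sequence is Cauchy. Its limit $p$ lies in every $B_k^i$. By density and continuity, $f(y,p)\le0$ for all $y\in K$ with $\|y-v_i\|<2r_i$, and these points form a neighborhood of $p$ in $K$. $\square$

For $\kappa=1$ the bifunction in Theorem 3.6 is monotone, so its solutions are dual solutions. By [8], the condition $\kappa>1$ in that theorem is therefore sharp.

**Proposition 3.8.** *Let $K$ be boundedly compact. There is a method such that, for every Lipschitz problem, $\{x_k\}$ converges strongly to a solution if one exists, and $\|x_k\|\to\infty$ otherwise.*

*Proof.* The residual $R(u)=\|u-P_K(u-Au)\|$ is determined by $f(u,\cdot)$, because $P_K(u-Au)$ minimizes $f(u,\cdot)+\frac12\|\cdot-u\|^2$ over $K$. It is Lipschitz, and its zero set is $S=S(f,K)$.

Let $\{u_j\}$ be a fixed dense sequence in $K$. Let $\Lambda_k$ be the least positive integer which is a Lipschitz constant for $R$ on $\{u_1,\dots,u_k\}$, and put
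$$C_k=\{x\in K:\ R(u_j)\le\Lambda_k\|x-u_j\|\text{ for all }j\le k\}.$$
The sequence $\{\Lambda_k\}$ is eventually equal to a Lipschitz constant of $R$ on $K$. From then on, the closed sets $C_k$ decrease and their intersection is $S$.

If $C_k=\emptyset$, output $ke$. Otherwise put
$$D_j^0=\{x\in K:\|x-u_1\|\le j\},\qquad D_j^m=\{x\in K:\|x-u_j\|\le1/m\}\quad(m\ge1).$$
For each $m$, these compact sets cover $K$. Starting from $C_k^{-1}=C_k$, define $C_k^m=C_k^{m-1}\cap D^m_{j(k,m)}$, where $j(k,m)$ is the least index giving a nonempty intersection. Output a point $x_k\in C_k^k$.

If $S=\emptyset$, then for each $j$ the compact sets $C_k\cap D_j^0$ are eventually empty. So $\|x_k\|\to\infty$.

If $S\ne\emptyset$, apply the same construction to $S^{-1}=S$, obtaining nonempty sets $S^m$ and indices $j(m)$. We claim that $j(k,m)=j(m)$ for large $k$. By induction on $m$, the sets $C_k^{m-1}$ eventually decrease to $S^{m-1}$. So they meet $D^m_{j(m)}$, and by compactness they eventually miss each $D_j^m$ with $j<j(m)$. This proves the claim. For each $m\ge1$, the sequence $\{x_k\}$ thus eventually lies in a set of diameter at most $2/m$ which meets $S$. Hence it converges to a point of $S$. $\square$

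**Theorem 3.9.** (a) *The following statements are equivalent:*

1. *$K$ is boundedly compact.*
2. *For some method, and every Lipschitz problem on $K$, the sequence $\{x_k\}$ is bounded if and only if $S(f,K)\ne\emptyset$.*
3. *Some method converges strongly to a solution of every solvable Lipschitz problem on $K$.*
4. *Some method converges weakly to a solution of every solvable Lipschitz problem on $K$.*

(b) *Let $K$ be separable and not boundedly compact, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. Consider the Lipschitz problems having a solution $p$ that satisfies (1.2). Some method converges to a solution of each of them if and only if $\omega(r)=0$ for some $r>0$. This holds both for strong and for weak convergence.*

*Proof.* (a) Proposition 3.8 shows that 1 implies 2 and 3, and clearly 3 implies 4. By Theorem 3.4, each of 2 and 4 implies 1.

(b) If $\omega(r)=0$ for some $r>0$, then $p$ is a local dual solution, and Proposition 3.7 applies. Otherwise $\omega$ is a gauge, and Theorem 3.4(ii) applies. $\square$

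The negative results hold a fortiori for the class of all bifunctions satisfying $A_1$–$A_3$. We do not claim Proposition 3.8 for that larger class.

The following examples show that the phenomenon of Theorem 3.3(i) already occurs for quadratic and for affine operators. In both, $E\subset[0,1]$ is an arbitrary analytic set, written as the projection of a closed set $\Gamma\subset[0,1]\times\mathcal N$.

**Example 3.1.** On $H=\mathbb R^3\oplus\ell^2(W)$, consider the quadratic operators
$$A_s(x)=-(1,\ s,\ 2-\|x\|^2;\ 0),\qquad s\in[0,1].$$
Each is the sum of a constant operator and the pseudo-monotone operator $(1+\|x\|^2)(0,0,1;0)$. We construct a bounded $K$ on which the problem for $A_s$ is solvable exactly when $s\in E$.

Let $\gamma$ be a continuous map from $(0,1]$ to the unit sphere of $\ell^2(W)$ with $\gamma(\tau)\rightharpoonup0$ as $\tau\to0$. For instance, join successive unit vectors by quarter circles. Put $\nu(s)=(1,s,0)/\sqrt{1+s^2}$ and
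$$Y=\{(\nu;\gamma(\nu_3)):\nu\in\mathbb R^3,\ |\nu|=1,\ \nu_3>0\}\cup\{(\nu(s);\sqrt3\,\iota(\alpha)):(s,\alpha)\in\Gamma\}.$$
This is a closed subset of the sphere of radius $\sqrt2$. Let $K=\overline{\operatorname{conv}}\,Y$. A point $x\in K$ is a solution if and only if it maximizes $\langle(1,s,t;0),\cdot\rangle$ over $K$, where $t=2-\|x\|^2\ge0$.

Suppose that $x$ is a solution with $t>0$. Let $\nu$ be the unit vector in the direction $(1,s,t)$, and let $\bar y=(\nu;\gamma(\nu_3))$. By continuity of $\gamma$, for each $\varepsilon>0$ there is $\delta>0$ such that
$$\|y-\bar y\|\le\varepsilon+\tfrac3\delta\big(1-\langle(\nu;0),y\rangle\big),\qquad y\in Y.$$
By convexity and continuity this inequality extends to $K$. It forces $x=\bar y$, and hence $t=0$, a contradiction.

So every solution has $t=0$, and lies in $Y$ by Lemma 2.3. The supremum of $\langle(\nu(s);0),\cdot\rangle$ over $K$ equals $1$. Therefore the solutions are exactly the points $(\nu(s);\sqrt3\,\iota(\alpha))$ with $(s,\alpha)\in\Gamma$.

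**Example 3.2.** Let $K$ be the cone of nonnegative functions in $L^2(0,2)$. We construct linear complementarity problems, differing only in their constant term, which are solvable exactly for $s\in E$.

Partition $(\frac12,1)$ into nondegenerate intervals $I_n$, $n\in\mathbb N$. In $I_n$ choose measurable sets $R_{n,j}$, $j\in\mathbb N$, whose pairwise symmetric differences have measure $|I_n|/2$; Rademacher sets will do. Let $Y\subset L^2(0,1)$ consist of the indicator functions of the sets
$$(0,s/2)\cup\bigcup_nR_{n,\alpha_n},\qquad(s,\alpha)\in\Gamma .$$
Along a Cauchy sequence in $Y$, the numbers $s$ converge and each $\alpha_n$ is eventually constant. So $Y$ is closed.

By separability, $\overline{\operatorname{conv}}\,Y=\{v:\ell_j(v)\ge0\text{ for all }j\ge3\}$ for some $1$-Lipschitz affine functions $\ell_j$ with $|\ell_j(0)|\le1$. Put $\ell_1(v)=2\int_0^{1/2}v-s$ and $\ell_2=-\ell_1$. Partition $(1,2)$ into nondegenerate intervals $J_j$, $j\in\mathbb N$. For $x\in L^2(0,2)$ with restriction $v$ to $(0,1)$, define
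$$A_sx=1-v\ \text{ on }(0,1),\qquad A_sx=\ell_j(v)\ \text{ on }J_j .$$
This operator is affine and continuous.

The solutions are the functions $x$ with $x\ge0$, $A_sx\ge0$ and $x\,A_sx=0$ almost everywhere. Since we may take $x=0$ on $(1,2)$, a solution exists if and only if some $\{0,1\}$-valued $v\in\overline{\operatorname{conv}}\,Y$ has $2\int_0^{1/2}v=s$. All $\{0,1\}$-valued functions lie on one sphere centered at the constant $\frac12$. By Lemma 2.3, such a $v$ belongs to $Y$. Hence the problem is solvable if and only if $s\in E$.

## REFERENCES

[1] H.H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639, 2012.

[2] V. Brattka, M. de Brecht, A. Pauly, Closed choice and a uniform low basis theorem, *Ann. Pure Appl. Logic* 163 (2012) 986-1008.

[3] R.S. Burachik, R. Díaz Millán, A projection algorithm for non-monotone variational inequalities, *Set-Valued Var. Anal.* 28 (2020) 149-166.

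[4] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020) 71-120.

[5] J. Diakonikolas, C. Daskalakis, M.I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, *Proc. Mach. Learn. Res.* 130 (2021) 2746-2754.

[6] B.V. Dinh, D.S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space, *J. Comput. Appl. Math.* 302 (2016) 106-117.

[7] B.V. Dinh, T.T.H. Thanh, B.T. Tuyen, J.-S. Chen, The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces, preprint.

[8] B. Djafari Rouhani, V. Mohebbi, Approximation method for solving non-monotone equilibrium problems in Hilbert spaces, accepted for publication, 2026.

[9] M. Frasca, A. Villani, A property of infinite-dimensional Hilbert spaces, *J. Math. Anal. Appl.* 139 (1989) 352-361.

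[10] A.C. Hansen, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, *J. Amer. Math. Soc.* 24 (2011) 81-124.

[11] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989) 379-416.

[12] R. Kaufman, Topics on analytic sets, *Fund. Math.* 139 (1991) 215-229.

[13] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[14] P.K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.* 93 (1985) 633-639.

[15] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, *Log. Methods Comput. Sci.* 11 (2015) 4:20.

[17] S.A. Piyavskii, An algorithm for finding the absolute extremum of a function, *USSR Comput. Math. Math. Phys.* 12 (1972) 57-67.

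[18] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976) 877-898.

[19] M.V. Solodov, B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.* 87 (2000) 189-202.

[20] J.J. Strodiot, P.T. Vuong, T.T.V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces, *J. Global Optim.* 64 (2016) 159-178.

[21] M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.* 60 (2015) 141-150.
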